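\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\scap}{cap}

\title{A Short Proof of Uniqueness in \\ Ordinal Spherical Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
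Coda and Arias-Castro recently showed that triplet comparisons determine a configuration on the unit sphere, up to an orthogonal transformation, once the points fill an open set. We give a shorter and more elementary proof. Its main step is a dimension count: an injective map that preserves ties sends inscribed rectangles to parallelograms. Pythagoras' theorem then reduces the problem to Cauchy's functional equation. No packing estimate, induction on the dimension, or classification of point configurations is needed. We also correct the non-degeneracy hypothesis of the original statement, which admits a counterexample on a disconnected domain, and we recover the companion results on external and internal unfolding.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ordinal multidimensional scaling (MDS) places items in a given space using only answers to questions of the form `is item $i$ closer to item $j$ or to item $k$?'. Finitely many answers leave room to move the items, so uniqueness can only be expected in the limit of many items. In Euclidean space, this limit was examined by Shepard \cite{shepard}, and uniqueness up to a similarity was proved in \cite{kvl, ac, abk}.

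When the items are directions, compared through their cosine similarity, the natural space is the unit sphere, and the question becomes: {\em Must a map from a region of the sphere into the sphere that respects all triplet comparisons be an orthogonal transformation?} The main theorem of Coda and Arias-Castro \cite[Th~3.7]{ca}, together with its large-sample form \cite[Th~3.8]{ca}, gives a positive answer. Their proof obtains a H\"older estimate from a packing bound, classifies certain equiangular configurations, and deduces that spherical midpoints are preserved. It then determines the map on the boundary of a cap by induction on the dimension, and fills in the cap by repeated bisection.

We replace these steps with one identity. If $a,b,c,d$ are the consecutive vertices of a small Euclidean rectangle inscribed in the sphere, then
\[
f(a) + f(c) = f(b) + f(d),
\]
because the difference of the two sides is orthogonal to a spanning set. It follows that squared distances in the image are an additive, hence linear, function of squared distances in the domain. This works in all dimensions at once, except on the circle, which takes a few separate lines. The analysis shrinks as well. One qualitative observation yields both continuity and injectivity, and passing from a dense sample to the continuum requires no regularity at all.

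One hypothesis of \cite[Th~3.7, Th~3.8]{ca} has to be corrected. Those statements assume that the map is non-constant on its domain, and they fail when the domain consists of two distant caps (Remark~\ref{rem:counter}). The map should be non-constant on a cap, which is also necessary for the conclusion. We thus prove these theorems for the same domains, and for every map for which their conclusion is true.

\subsection{Related Work}
\label{sec:related}

The closest work is \cite{ca}, which contains the only earlier proof known to us. The results below are theirs, apart from the correction, and we keep several of their ideas. The cross-shaped set in Lemma~\ref{lem:rectangle} is the one in \cite[Lem~3.5]{ca}, although we only need its image to span the space. Preservation of ties is deduced from continuity as in \cite[Lem~3.3]{ca}. The separating hyperplane argument of Section~\ref{sec:external}, and its use to pass from a cap to the whole domain, follow \cite{abk, ca}. So does the plan of Section~\ref{sec:internal}.

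Chains with monotone step lengths appear in \cite[Lem~4]{ac} and \cite[Lem~3.9]{ca}, where they are combined with packing bounds to produce a modulus of continuity; see also \cite[Lem~6]{kvl}. We use such a chain without estimating its length. The reduction of the large-sample problem to its pointwise limits comes from \cite{ac}.

The rectangle identity is familiar in other fields. Reducing it to Cauchy's equation by Pythagoras' theorem is a classical device for orthogonally additive functions \cite{gs}. In kinetic theory the identity defines collision invariants, and Anwasia and Ars\'enio \cite{aa} show, also by way of Cauchy's equation, that its measurable solutions on a whole sphere of dimension at least two are affine. Finally, Le~Gouic \cite{legouic} proves ordinal uniqueness for geodesic spaces, assuming quadruple comparisons and an image that is itself geodesic. Neither assumption is available here. None of the results mentioned in this section is invoked in our proofs.

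\subsection{Outline of the paper}

Section~\ref{sec:external} treats external unfolding, Section~\ref{sec:mds} treats MDS, and Section~\ref{sec:internal} derives the results on internal unfolding. Each goes from the finite problem to the continuum and then to the large-sample limit. The main result is Theorem~\ref{thm:main}. Its proof consists of Section~\ref{sec:mds_continuum} and Theorem~\ref{thm:external}.

\subsection{Background and notation}

Let $p \ge 2$, and let $\Sp$ be the unit sphere of $\bbR^p$. Distances are Euclidean, and $\cl$ denotes closure. We move freely between distances and inner products using
\begin{equation}
\label{eq:basic}
\|x-z\|^2 - \|x-y\|^2 = 2\ip{x}{y-z}, \qquad x,y,z \in \Sp.
\end{equation}
A cap is a set $\scap(o,r) = \{x \in \Sp : \|x-o\| < r\}$ with $o \in \Sp$ and $0 < r \le 2$. No cap lies in an affine hyperplane. A cap is cut out by the half-space $\ip{o}{x} > 1-r^2/2$, so any two of its points $y,z$ are joined within it by an arc of a great circle. If $r \le 1$, it also contains $(y+z)/\|y+z\|$.

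Let $\cX, \cY \subset \Sp$. We say that a pair of maps $f : \cX \to \Sp$ and $g : \cY \to \Sp$ is weakly isotonic if
\begin{equation}
\label{eq:pair}
\|x-y\| < \|x-z\| \ \Rightarrow\ \|f(x)-g(y)\| \le \|f(x)-g(z)\|, \qquad x \in \cX,\ y,z \in \cY.
\end{equation}
A single map $f$ is weakly isotonic if the pair $(f,f)$ is. By \eqref{eq:basic}, these are the conditions used in \cite{ca}. They pass to pointwise limits. They also pass to closures, a fact that we need only for the large-sample statements.

\begin{lemma}
\label{lem:closure}
A weakly isotonic pair on $(\cX,\cY)$ extends to a weakly isotonic pair on $(\cl\cX, \cl\cY)$. A weakly isotonic map on $\cX$ extends to a weakly isotonic map on $\cl\cX$.
\end{lemma}

\begin{proof}
For each $x \in \cl\cX$, use compactness to choose $x_n \to x$ with $x_n \in \cX$ and $f(x_n)$ convergent, taking $x_n = x$ if $x \in \cX$. Define $f(x) = \lim f(x_n)$. Extend $g$ likewise, making the same choices if $g = f$. If $\|x-y\| < \|x-z\|$, the chosen sequences satisfy $\|x_n-y_n\| < \|x_n-z_n\|$ for large $n$. Apply \eqref{eq:pair} and let $n \to \infty$.
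\end{proof}

\section{Spherical external unfolding}
\label{sec:external}

In external unfolding, one point is to be located from landmarks whose positions are known. This is the step that will take us from a cap to the rest of the domain.

\subsection{Discrete setting}

We are given landmarks $\cY_n = \{y_1, \dots, y_n\} \subset \Sp$, ranked by their distance to an unknown $x \in \Sp$. The task is to find a point of $\Sp$ that is compatible with this ranking.

\subsection{Continuum setting}

For an arbitrary set of landmarks $\cY \subset \Sp$ and $x,x' \in \Sp$, call $x'$ weakly equivalent to $x$ with respect to $\cY$ if
\begin{equation}
\label{eq:equivalent}
\ip{x}{y-z} > 0 \ \Rightarrow\ \ip{x'}{y-z} \ge 0, \qquad y,z \in \cY.
\end{equation}

\begin{theorem}
\label{thm:external}
Let $\cl\cY$ contain a cap $\cB$, which contains an open half circle if $p=2$. Then \eqref{eq:equivalent} implies $x' = x$.
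\end{theorem}

\begin{proof}
Suppose $x' \ne x$. The open cone $\cV = \{v : \ip{x}{v} > 0 > \ip{x'}{v}\}$ contains $x-x'$. We first find $v \in \cV$ and $m \in \cB$ with $v \perp m$. For $p=2$ this is possible because at most one line through the origin misses $\cB$. For $p \ge 3$, take $m \in \cB$ outside the span of $x,x'$, and add to $x-x'$ a suitable multiple of the component of $m$ orthogonal to that span.

For small $t>0$, the two points $(m \pm tv)/\sqrt{1+t^2\|v\|^2}$ lie in $\cB$ and their difference lies in $\cV$. Nearby points $y,z \in \cY$ still have $y-z \in \cV$, contradicting \eqref{eq:equivalent}.
\end{proof}

\subsection{Discrete asymptotic setting}

\begin{theorem}
Let $\cY_\infty = \{y_i : i \ge 1\}$ satisfy the hypothesis of Theorem~\ref{thm:external}, and let $x_n'$ be weakly equivalent to $x_n$ with respect to $\cY_n$. Then $x = x'$ for every accumulation point $(x,x')$ of $(x_n,x_n')$.
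\end{theorem}

\begin{proof}
Pass to a subsequence converging to $(x,x')$. If $y,z \in \cY_\infty$ and $\ip{x}{y-z} > 0$, then eventually $y,z \in \cY_n$ and $\ip{x_n}{y-z} > 0$, so that $\ip{x_n'}{y-z} \ge 0$. Hence \eqref{eq:equivalent} holds on $\cY_\infty$, and Theorem~\ref{thm:external} applies.
\end{proof}

\section{Spherical multidimensional scaling}
\label{sec:mds}

In MDS there are no landmarks. All positions are unknown, and every item ranks all the others.

\subsection{Discrete setting}

For unknown points $\cX_n = \{x_1, \dots, x_n\} \subset \Sp$, we are told which triples satisfy $\|x_i-x_j\| < \|x_i-x_k\|$. The task is to find $x_1', \dots, x_n' \in \Sp$ obeying these inequalities. Any solution defines a weakly isotonic map $x_i \mapsto x_i'$ on $\cX_n$.

\subsection{Continuum setting}
\label{sec:mds_continuum}

We now consider weakly isotonic maps whose domain contains a cap $\cB$. We say that $f$ preserves ties on $\cB$ if $\|x-y\| = \|x-z\|$ implies $\|f(x)-f(y)\| = \|f(x)-f(z)\|$ there, or equivalently,
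\begin{equation}
\label{eq:ties}
x \perp y-z \ \Rightarrow\ f(x) \perp f(y)-f(z), \qquad x,y,z \in \cB.
\end{equation}

\begin{lemma}
\label{lem:chain}
A non-constant weakly isotonic map $f$ on a cap $\cB$ is continuous and injective, and preserves ties.
\end{lemma}

\begin{proof}
We claim that for any $x \in \cB$ and any distinct $u,v \in \cB$,
\begin{equation}
\label{eq:chain}
\|f(x)-f(y)\| \le \|f(u)-f(v)\| \quad \text{for all $y \in \cB$ close enough to $x$.}
\end{equation}
Choose points $x_0 = v,\ x_1 = u,\ x_2, \dots, x_n = x$ in $\cB$ whose consecutive distances are positive and strictly decreasing. If $x=u$, take $n=1$. Otherwise, take $n$ large and cut an arc from $u$ to $x$ into pieces with lengths proportional to $n-1, n-2, \dots, 1$. If $\|x-y\| < \|x_{n-1}-x_n\|$, weak isotonicity at $x_1, \dots, x_n$ gives
\[
\|f(x_0)-f(x_1)\| \ge \dots \ge \|f(x_{n-1})-f(x_n)\| \ge \|f(x)-f(y)\|,
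\]
which is \eqref{eq:chain}.

Since $\cB$ is infinite and $\Sp$ is compact, the right-hand side of \eqref{eq:chain} can be made arbitrarily small, so $f$ is continuous. If it could be made zero, $f$ would be locally constant, hence constant. So $f$ is injective.

Finally, let $x \perp y-z$ with $y \ne z$. Then $x$ is a limit of points of $\cB$ on either side of the hyperplane $(y-z)^\perp$. The continuous function $\ip{f(\cdot)}{f(y)-f(z)}$ is nonnegative on one side and nonpositive on the other, so it vanishes at $x$.
\end{proof}

The next lemma is the heart of the proof. Rectangles are ordinary planar rectangles in $\bbR^p$, with four distinct vertices.

\begin{lemma}
\label{lem:rectangle}
Let $p \ge 3$ and $\cB = \scap(o,r)$ with $r \le 1$. Let $f : \cB \to \Sp$ be injective and preserve ties. If $a,b,c,d \in \cB$ are the consecutive vertices of a rectangle, then $f(a)+f(c) = f(b)+f(d)$.
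\end{lemma}

\begin{proof}
The vector $a+c = (a+b)+(c-b)$ is orthogonal to $a-b$, and likewise to $a-d$. So the point $m = (a+c)/\|a+c\| \in \cB$ belongs to an orthonormal basis $m, v_1, \dots, v_{p-1}$ in which $v_1$ is parallel to $a-b = d-c$ and $v_2$ is parallel to $a-d = b-c$. For a small $\theta > 0$, let $\cZ \subset \cB$ consist of $m$ and the points
\[
z_i^\pm = \cos(\theta)\, m \pm \sin(\theta)\, v_i, \qquad i = 1, \dots, p-1.
\]
Every point of $\cZ$ other than $z_i^\pm$ is orthogonal to $z_i^+ - z_i^-$. By \eqref{eq:ties}, the $p$ vectors $f(m)$ and $f(z_i^+) - f(z_i^-)$ are pairwise orthogonal. They are nonzero by injectivity, so $f(\cZ)$ spans $\bbR^p$.

Now write $w = f(a)+f(c)-f(b)-f(d)$ in two ways:
\[
w = [f(a)-f(b)] - [f(d)-f(c)] = [f(a)-f(d)] - [f(b)-f(c)].
\]
Each $z \in \cZ$ is orthogonal to $v_1$ or to $v_2$. Applying \eqref{eq:ties} to the first or the second expression, respectively, gives $f(z) \perp w$. Hence $w = 0$.
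\end{proof}

\begin{lemma}
\label{lem:local}
For $p$, $\cB$ and $f$ as in Lemma~\ref{lem:rectangle}, $f$ agrees with an orthogonal transformation on $\cB' = \scap(o,r/3)$.
\end{lemma}

\begin{proof}
Fix $x \in \cB'$ and put $\rho = 2r/3$, so that $\cB' \subset \scap(x,\rho) \subset \cB$. As ties are preserved, there is a function $\psi : [0,\rho^2) \to [0,\infty)$ such that
\[
\|f(x)-f(y)\|^2 = \psi(\|x-y\|^2), \qquad y \in \scap(x,\rho).
\]
Let $s,t > 0$ with $s+t < \rho^2$. The four points $\frac12(\pm\sqrt{s}, \pm\sqrt{t}, \sqrt{4-s-t}, 0, \dots, 0)$ of $\Sp$ form a rectangle with squared sides $s,t$ and squared diagonal $s+t$. Rotate it so that one vertex is $x$. Its consecutive vertices $x,b,c,d$ then lie in $\scap(x,\rho)$, and Lemma~\ref{lem:rectangle} gives
\[
f(x)-f(c) = [f(x)-f(b)] + [f(x)-f(d)].
\]
Take the inner product with $2f(x)$. Since $2\ip{f(x)}{f(x)-f(y)} = \|f(x)-f(y)\|^2$, we get
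\[
\psi(s+t) = \psi(s) + \psi(t).
\]
Thus $\psi(qs) = q\psi(s)$ for rational $q \in [0,1]$. Being additive and nonnegative, $\psi$ is nondecreasing, so this extends to real $q$. Hence there is a number $\lambda_x$, positive by injectivity, such that
\[
\|f(x)-f(y)\|^2 = \lambda_x \|x-y\|^2, \qquad y \in \cB'.
\]
Exchanging $x$ and $y$ shows that $\lambda_x = \lambda$ does not depend on $x$.

By polarization, the families $f(x)-f(o)$ and $\sqrt\lambda\,(x-o)$, indexed by $x \in \cB'$, have the same inner products. They therefore differ by an orthogonal transformation $Q$, so that $f(x) = \sqrt\lambda\, Q(x+u)$ on $\cB'$ for some $u \in \bbR^p$. Taking norms,
\[
1 = \lambda\,\bigl(1 + \|u\|^2 + 2\ip{u}{x}\bigr), \qquad x \in \cB'.
\]
As $\cB'$ lies in no affine hyperplane, $u = 0$, and then $\lambda = 1$.
\end{proof}

A circle has no small inscribed rectangles, but on it ties can be written down explicitly.

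\begin{lemma}
\label{lem:circle}
Let $p=2$ and let the cap $\cB$ contain a closed half circle. A continuous injective map $f : \cB \to \mathbb{S}^1$ that preserves ties agrees with an orthogonal transformation on $\cB$.
\end{lemma}

\begin{proof}
Use complex notation, and rotate so that $\cB = \{e^{it} : t \in I\}$, where $I \supset [0,\pi]$ is an open interval of length at most $2\pi$. A point $x$ of the circle is equidistant from two distinct points $y,z$ of the circle exactly when $x^2 = yz$. Therefore
\begin{equation}
\label{eq:square}
x^2 = yz \ \Rightarrow\ f(x)^2 = f(y)f(z), \qquad x,y,z \in \cB,\ y \ne z.
\end{equation}
Write $f(e^{it}) = e^{ih(t)}$ with $h$ continuous on $I$. By \eqref{eq:square}, $h(t+s)+h(t-s)-2h(t) \in 2\pi\mathbb{Z}$ whenever $t \pm s \in I$, and by continuity in $s$ this quantity is zero. A continuous function with this property is affine, so $f(e^{it}) = f(1)e^{ikt}$ for some real $k$.

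Applying \eqref{eq:square} to $x = \pm1$ and $y,z = e^{\pm is}$, with $s>0$ small, gives $f(-1)^2 = f(1)^2$. So $k$ is an integer. Injectivity for $t \in [0,\pi]$ forces $0 < |k| < 2$. Hence $k = \pm1$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\cX \subset \Sp$ contain a cap $\cB$, which contains a closed half circle if $p=2$. Let $f : \cX \to \Sp$ be weakly isotonic. If $f$ is not constant on $\cB$, then it agrees with an orthogonal transformation on $\cX$. When $p=2$, or when $\cX$ is connected, it suffices that $f$ not be constant on $\cX$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chain}, $f$ is continuous and injective on $\cB$ and preserves ties there. If $p=2$, apply Lemma~\ref{lem:circle}. If $p \ge 3$, apply Lemma~\ref{lem:local} to a cap of radius at most $1$ inside $\cB$. Either way, $f$ agrees with an orthogonal transformation $Q$ on a cap to which Theorem~\ref{thm:external} applies. For any $x \in \cX$, weak isotonicity shows that $Q^{-1}f(x)$ is weakly equivalent to $x$ with respect to that cap. Hence $f(x) = Qx$.

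For the last assertion, suppose that a level set $\cA$ of $f$ contains $\cB$. We show that $\cA = \cX$. By weak isotonicity, if $x,z \in \cA$, then $\cA$ contains every $y \in \cX$ with $\|x-y\| < \|x-z\|$. When $p=2$, we may take $z = -x$ and are done. In general, fix distinct $u,v \in \cB$, and given $x \in \cA$ let $z$ be one of $u,v$ farthest from $x$. We see that $\cA$ contains every point of $\cX$ at distance less than $\|u-v\|/2$ from $\cA$. So $\cA$ is open and closed in $\cX$, which settles the connected case.
\end{proof}

\begin{remark}
\label{rem:counter}
The existence of $\cB$ is exactly the hypothesis placed on $\cX$ in \cite[Th~3.7]{ca}, and for $p=2$ Theorem~\ref{thm:main} gives that theorem as stated. For $p \ge 3$, it is not always enough that $f$ be non-constant on $\cX$. Fix $e \in \Sp$, and let
\[
\cX = \bigl\{x \in \Sp : |\ip{x}{e}| > 1/\sqrt2\bigr\}, \qquad f(x) = \operatorname{sign}(\ip{x}{e})\, e.
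\]
The open set $\cX$ is a union of two caps. Points of the same cap make an angle below $\pi/2$, and points of different caps make an angle above $\pi/2$. So $f$ is weakly isotonic and non-constant, but not injective. (The proof of injectivity in \cite[Lem~3.4]{ca} uses convexity of the domain.) Since an orthogonal transformation is never constant on a cap, our hypothesis excludes only counterexamples.
\end{remark}

\subsection{Discrete asymptotic setting}

Let $\cX_\infty = \{x_i : i \ge 1\}$. The following is \cite[Th~3.8]{ca} with the same correction. A dense sequence in the example above shows that the correction is needed here too.

\begin{theorem}
\label{thm:discrete}
Let $\cl\cX_\infty$ contain a cap $\cB$, which contains a closed half circle if $p=2$. Let each $f_n : \cX_n \to \Sp$ be weakly isotonic. Then every subsequence of $(f_n)$ has a further subsequence converging pointwise on $\cX_\infty$. Any such limit $f$ that is not constant on $\cX_\infty \cap \cB$ agrees with an orthogonal transformation on $\cX_\infty$. When $p=2$, or when $\cl\cX_\infty$ is connected, it suffices that $f$ not be constant on $\cX_\infty$.
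\end{theorem}

\begin{proof}
Convergent subsequences exist by diagonal extraction. A limit $f$ is weakly isotonic on $\cX_\infty$. Extend it to $\cl\cX_\infty$ by Lemma~\ref{lem:closure}, and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Spherical internal unfolding}
\label{sec:internal}

In internal unfolding, individuals rank objects, and both have to be located. For completeness, we deduce the results of \cite[Sec~4]{ca} from Theorem~\ref{thm:main}, which also shows that the correction does not affect them.

\subsection{Discrete setting}

For unknown individuals $x_i \in \Sp$ and objects $y_j \in \Sp$, we are told which triples satisfy $\|x_i-y_j\| < \|x_i-y_k\|$. Any configuration on the sphere obeying these inequalities defines a weakly isotonic pair $(f,g)$, with $f$ placing the individuals and $g$ the objects.

\subsection{Continuum setting}

\begin{theorem}
\label{thm:internal}
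Let $\cX$ and $\cB$ be as in Theorem~\ref{thm:main}. Let $(f,g)$ be weakly isotonic on $(\cX,\Sp)$, with $g(\Sp)$ dense in $\Sp$. Then $f$ and $g$ are restrictions of one orthogonal transformation.
\end{theorem}

\begin{proof}
For $x \in \cX$, \eqref{eq:pair} gives $\|f(x)-g(x)\| \le \|f(x)-g(z)\|$ for all $z$, so $f(x) = g(x)$ by density. Thus $f$ is weakly isotonic. By Theorem~\ref{thm:main}, $f = g = T$ on $\cB$, where $T : \Sp \to \Sp$ is constant or orthogonal. In the second case we may assume that $T$ is the identity. It suffices to prove that $g = T$ everywhere, since density then rules out the first case.

Let $\cC_\beta$ be the set of points at an angle less than $\beta$ from the center $o$ of $\cB$, and write $\cB = \cC_\alpha$. We show that if $g = T$ on $\cC_\beta$ for some $\beta \ge \alpha$, then $g = T$ on $\cC_{\beta+\alpha}$. Finitely many such steps cover the sphere. Write $z \in \cC_{\beta+\alpha} \setminus \cC_\beta$ as $z = \gamma(\theta)$, where $\gamma$ is a unit speed great circle with $\gamma(0) = o$ and $\beta \le \theta < \beta+\alpha$. Take $t \in (\beta-\alpha,\beta)$ and $y = \gamma(-t) \in \cC_\beta$. The hyperplane $\cH = (y-z)^\perp$ contains $\gamma((\theta-t)/2) \in \cB$. Approaching $\cH$ from both sides in \eqref{eq:pair}, we obtain
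\[
\ip{T(x)}{T(y)-g(z)} = 0, \qquad x \in \cH \cap \cB.
\]
If $T$ is constant, this says that $g(z) = T(z)$. If $T$ is the identity, it says that $g(z)$ lies on the line through $y$ and $z$, because $\cH \cap \cB$ spans $\cH$. Then $g(z) \in \{y,z\}$, and using two values of $t$ gives $g(z) = z$.
\end{proof}

\subsection{Discrete asymptotic setting}

\begin{theorem}
Let $\cX_\infty$ be as in Theorem~\ref{thm:discrete}, and let $\cY_\infty$ be dense in $\Sp$. Let each pair $(f_n,g_n)$ be weakly isotonic on $(\cX_n,\cY_n)$. Then every subsequence of $(f_n,g_n)$ has a further subsequence converging pointwise. If $(f,g)$ is such a limit and $g(\cY_\infty)$ is dense in $\Sp$, then $f$ and $g$ are restrictions of one orthogonal transformation.
\end{theorem}

\begin{proof}
Diagonal extraction again provides the limits, and they are weakly isotonic. Apply Lemma~\ref{lem:closure} and then Theorem~\ref{thm:internal}.
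\end{proof}

\end{document}
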